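# Global Recovery by Veronese Hitting Subspaces from $d+1$ Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Veronese hitting subspace* (VHS) method of Gadzinski [Gad22] completes a partially observed dataset by minimizing the rank of its polynomial lift, subject to all linear relations that the observations imply. It was proposed for quadratic lifts and analyzed through a local criterion. We ask how large the degree $p$ of the lift must be for the true data to be the *global* minimizer, when each point of a $d$-dimensional variety reveals only $d+1$ coordinates.

For a generic union of $k$ subspaces, we show that $p\ge 13kd$ suffices in every ambient dimension $n$, and that $p>(k-1)d$ is necessary when $kd\le n$. For any irreducible variety of degree $k$ in generic coordinates, $p\ge12kd$ suffices, and this order is again optimal. An arbitrary equidimensional variety of degree $k$ is recovered from $d+1$ coordinates when $p\ge 12k^2d$, and from $d+2$ when $p\ge4kd$. In contrast, low algebraic dimension matrix completion needs more than $d+\log_4k$ coordinates for $k$ generic independent subspaces, whatever the degree.

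## 1 Introduction

Consider a dataset drawn from a $d$-dimensional algebraic cone $\Lambda\subseteq\mathbb R^n$, such as a union of $k$ subspaces, in which only $r$ coordinates of each point are recorded. Let $\eta$ send a vector to its monomials of degree $p$. The lifted data then lies in the subspace $\mathcal V=\langle\eta(\Lambda)\rangle$, and following [OWNB17] we may try to fill in the missing values by solving

$$\begin{aligned}\textbf{minimize}\quad&\operatorname{rank}\,[\eta(\mathbf z_1),\dots,\eta(\mathbf z_N)]\\ \textbf{subject to}\quad&\text{each }\mathbf z_i\text{ agrees with the }i\text{th observation.}\end{aligned}$$

This problem has two relaxations with linear constraints. *Low algebraic dimension matrix completion* (LADMC), developed in [PAOB+17] and [OPAB+21], prescribes only the monomials that can be computed from the observed coordinates. The *Veronese hitting subspace* (VHS) method of [Gad22] imposes every linear relation that an observation forces on its lifted column.

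Gadzinski conjectured that for $p=2$ and $kd\le n$, the VHS constraints with $r=d+2$ determine the lift of a generic union *transversally*. Transversality excludes competitors near $\mathcal V$. It leaves open whether some distant subspace fits the data with smaller dimension, and such a subspace does exist for $p=2$ once $k\ge6$. Can raising the degree remove all of these competitors, without observing any more coordinates?

Two lines of earlier work bear on this question. Pimentel-Alarcón and Nowak [PAN16] showed that $d+1$ coordinates per point identify a generic union of subspaces among unions of subspaces. A lifted relaxation has many more competitors than that, since its columns need not come from points at all. For lifted problems, the global guarantees we know of are those of [OPAB+21], which require roughly $p$ coordinates beyond a counting bound. These cannot reach $d+O(1)$ coordinates, and we will see that no guarantee for LADMC can.

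In this paper, we show that the VHS method succeeds globally with $r=d+1$, the smallest possible value, and that the degree required for unions of subspaces has order $kd$. The argument extends to general varieties and uses fewer than $2n$ observation patterns. It also gives uniqueness for the unrelaxed problem above.

Our approach is to compare the data points that share the values of $d$ fixed coordinates. Their lifted columns behave like moment sequences in the remaining variables. If the low moments coming from two observation patterns do not match, the rank rises by almost the dimension of a whole lifted subspace, which a minimizer cannot afford. Deducing from a rank bound that moments come from points is an idea familiar from the flat extension theorem [CF96], although we use neither that theorem nor positivity.

## 2 The VHS Problem in Higher Degree

Let $P_p$ be the space of forms of degree $p$ in $X_1,\dots,X_n$. We identify the symmetric power $S^p\mathbb R^n$ with $P_p^*$, so that $\eta(\mathbf x)$ is evaluation at $\mathbf x$. A *pattern* is a set $\Omega\subseteq\{1,\dots,n\}$ of observed coordinates, and $K_\Omega$ is the kernel of the projection $\pi_\Omega$.

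**Definition 1.** *A **lift** of $\mathbf x$ on $\Omega$ is an element $F\in S^p(\langle\mathbf x\rangle+K_\Omega)$ such that $F(f)=f(\mathbf x)$ for all $f\in P_p$ involving only the variables of $\Omega$.*

The membership condition says that $F$ kills every multiple of a linear form that involves only $\Omega$ and vanishes at $\mathbf x$. The second condition fixes the scale of $F$, as in matrix completion. Without it, the span of $\eta(\mathbf e_1),\dots,\eta(\mathbf e_{r+1})$ would hit every constraint, regardless of the data.

**Definition 2.** *A subspace $\mathcal U\subseteq S^p\mathbb R^n$ **fits** $\Lambda$ on $\Omega$ if it contains a lift of every point in a Zariski dense subset of $\Lambda$. The VHS problem **recovers** $\Lambda$ from a family of patterns if*

1. *$\mathcal V$ is the only subspace of dimension at most $\dim\mathcal V$ that fits $\Lambda$ on all of them, and*
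2. *on each of them, the only lift in $\mathcal V$ of a generic $\mathbf x\in\Lambda$ is $\eta(\mathbf x)$.*

Recovery by LADMC is defined in the same way, with the membership condition dropped from Definition 1. These notions concern the sampling limit. We return to finite datasets in Corollary 2.

Write
$$H(p)=\binom{p+d-1}{d-1}$$
for the dimension of the lift of one $d$-dimensional subspace. A generic union of $k$ such subspaces with $kd\le n$ has $\dim\mathcal V=kH(p)$.

The counting bound of [OWNB17] and [OPAB+21] remains an obstruction in the presence of the extra VHS relations.

**Proposition 1.** *Let $r<n$. If either method recovers $\Lambda$ from patterns of size $r$, then $\dim\mathcal V<\binom{p+r-1}{p}$.*

*Proof.* A generic $r$-dimensional subspace $L$ projects onto every set of $r$ coordinates. Hence $S^p(L)$ contains a lift of every possible observation. Its dimension is $\binom{p+r-1}{p}$, and we can choose $L$ with $S^p(L)\ne\mathcal V$. □

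For a generic union with $kd\le n$, recovery from $r<n$ coordinates therefore requires $r>d$ and
$$k<\prod_{i=d}^{r-1}\frac{p+i}{i}.\tag{1}$$
When $r=d+1$, this says $p>(k-1)d$. When $p=2$ and $r=d+2$, it fails for all $k\ge6$. This does not contradict the local conjecture of [Gad22].

For LADMC, large degrees meet a second obstruction.

**Proposition 2.** *Let $\Lambda$ be a generic union with $kd\le n$. If LADMC of any degree recovers $\Lambda$ from patterns of size $r<n$, then $r>d+\log_4k$.*

*Proof.* If $p>r$, some monomial involves $r+1$ distinct variables and is never observed. Setting this coordinate to zero in $\mathcal V$ gives a different solution of no greater dimension. So $p\le r$. With $c=r-d$, we have $r\ge c+1$, and (1) gives
$$k<\prod_{j=1}^{c}\Big(1+\frac r{r-j}\Big)\le\prod_{j=1}^{c}\Big(1+\frac{c+1}{c+1-j}\Big)=\binom{2c+1}{c}\le4^c.\qquad\square$$

## 3 Lifts over a Fiber

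From now on, $n\ge d+2$, and $\Lambda$ is a reduced algebraic cone of pure dimension $d\ge 1$ and degree $k$ whose real points are Zariski dense. A union of $k$ subspaces is one example.

We may work over $\mathbb C$. Indeed, the complex points of $\Lambda$ that have a lift in $\mathcal U\otimes\mathbb C$ form a constructible set. If $\mathcal U$ fits $\Lambda$, this set is dense, so it contains a dense open set. A statement about *generic* $\mathbf x\in\Lambda$ is one that holds outside a subvariety of dimension less than $d$, which may depend on $\mathcal U$.

Put
$$\Omega_0=\{1,\dots,d+1\},\qquad T=\{1,\dots,d\},\qquad T'=\{2,\dots,d+1\}.$$
We call $T$ and $T'$ the *anchors*. Let $\Gamma(\mathbf x)$ and $\Gamma'(\mathbf x)$ be the fibers through $\mathbf x$ of $\pi_T|_\Lambda$ and $\pi_{T'}|_\Lambda$.

**Definition 3.** *The coordinates are **generic** for $\Lambda$ if the following hold.*

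- *(G1) $\Lambda$ meets $K_T$ and $K_{T'}$ only at the origin.*
- *(G2) For generic $\mathbf x\in\Lambda$, the coordinate $X_{d+1}$ is injective on $\Gamma(\mathbf x)$, the coordinate $X_1$ is injective on $\Gamma'(\mathbf x)$, and each $X_b$ with $b>d+1$ is injective on $\Gamma(\mathbf x)\cup\Gamma'(\mathbf x)$.*

We assume these conditions throughout. They hold after a generic linear change of coordinates, as we check in the Appendix. By (G1), the anchor projections are finite. A generic fiber has $k$ distinct points, all of them generic, and each component of $\Lambda$ contributes as many points as its degree.

Fix an anchor $A$, and call the variables outside $A$ *outer*. For $f\in P_p$ and $u\in\mathbb C^A$, let $f_u$ be the polynomial in the outer variables obtained by substituting $u$. We use the same notation for forms of lower degree.

Suppose $F$ is a lift of $\mathbf x$ on $\Omega\supseteq A$, and $u=\pi_A(\mathbf x)\ne0$. We say that $F$ lies *over* $u$. Any form in the anchor variables that vanishes at $u$ belongs to the ideal of the linear ones that do. Hence there is a unique functional $\varphi$ on outer polynomials of degree at most $p$ with
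$$F(f)=\varphi(f_u)\qquad(f\in P_p).$$
We call $\varphi$ the *moment functional* of $F$. It satisfies
$$\varphi(1)=1,\qquad\varphi\big((X_b-x_b)q\big)=0\quad\text{for }b\in\Omega\setminus A,\ \deg q<p.\tag{2}$$

Let $P^{\le k}\subseteq P_p$ be the forms of degree at most $k$ in the outer variables, and write $F\equiv G$ when $F$ and $G$ agree on $P^{\le k}$. For two lifts over the same $u$, this means that their moment functionals agree in degrees at most $k$.

We need two standard facts. For a cone $Z$, put $h_Z(p)=\dim\langle\eta(Z)\rangle$.

**Proposition 3.** *Let $Z$ be a reduced cone of pure dimension $d$ and degree at most $k$, meeting $K_A$ only at the origin.*

1. *$h_Z(p)\le(\deg Z)\,H(p)$.*
2. *Every form of degree $p$ agrees on $Z$ with an element of $P^{\le k}$.*

The first is Chardin's bound [Cha89]. The second is a form of the classical bound on reduction numbers (see [Vas96]), and we recall its proof in the Appendix. It shows that only low moments need to be controlled. The mechanism, an injective projection followed by an intersection of constraints, is also used in [OPAB+21].

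**Proposition 4.** *Suppose $\dim\mathcal U\le\dim\mathcal V$, and $\mathcal U$ fits $\Lambda$ on a family of patterns that all contain $A$ and together cover $\{1,\dots,n\}$. Suppose that for generic $\mathbf x$, every lift $F\in\mathcal U$ of $\mathbf x$ on these patterns satisfies $F\equiv\eta(\mathbf x)$. Then all these lifts equal $\eta(\mathbf x)$, and $\mathcal U=\mathcal V$.*

*Proof.* Restriction to $P^{\le k}$ is injective on $\mathcal V$ by Proposition 3. By hypothesis, the image of $\mathcal U$ contains the image of $\mathcal V$. Comparing dimensions, restriction is injective on $\mathcal U$ as well.

The lifts of a generic $\mathbf x$ on the different patterns are therefore one and the same $F$. Its moment functional satisfies (2) for every outer variable, so $F=\eta(\mathbf x)$. Thus $\mathcal V\subseteq\mathcal U$. □

The next proposition converts rank within a fiber into dimension.

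**Proposition 5.** *Let $\mathcal U'\subseteq\mathcal U$ be subspaces, $\mathcal T$ a finite set of forms of degree at most $s\le p$, and $D\subseteq\mathbb C^A\setminus\{0\}$ a Zariski dense set. Assume that*

1. *over each $u\in D$ there are lifts in $\mathcal U$ whose moment functionals $\varphi$ give a matrix $(\varphi(t_u))_{\varphi,\,t\in\mathcal T}$ of rank at least $\rho$, and*
2. *$\mathcal U'$ kills $gt$ whenever $t\in\mathcal T$ and $g$ is a form of degree $p-\deg t$ in the anchor variables.*

*Then $\dim\mathcal U\ge\dim\mathcal U'+\rho H(p-s)$.*

*Proof.* Round $\rho$ up to an integer. A finite partition of $D$ has a dense part, so we may assume that the same forms $t_1,\dots,t_\rho$ give independent columns for every $u\in D$.

Suppose $\mathcal U$ kills $\sum_lg_lt_l$, where $g_l$ is a form of degree $p-\deg t_l$ in the anchor variables. Then $\sum_lg_l(u)\varphi((t_l)_u)=0$ for all the given lifts over $u$. So each $g_l$ vanishes on $D$ and is zero. These sums therefore give at least $\rho H(p-s)$ independent functionals on $\mathcal U/\mathcal U'$. □

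We will always combine this with the estimate, valid for $0<s\le p$,
$$\frac{H(p-s)}{H(p)}=\prod_{i=1}^{d-1}\Big(1-\frac s{p+i}\Big)>1-\frac{sd}p.\tag{3}$$

Finally, we compare two patterns $A\cup\{a\}$ and $A\cup\{b\}$ over a single fiber. Assume $p\ge3k$. Let $\alpha_1,\dots,\alpha_k$ be distinct, and likewise $\beta_1,\dots,\beta_k$. Let $\varphi_1,\dots,\varphi_k$ and $\psi_1,\dots,\psi_k$ be moment functionals such that $\varphi_i$ kills the multiples of $X_a-\alpha_i$ and $\psi_j$ kills the multiples of $X_b-\beta_j$. Put
$$L_i=\prod_{i'\ne i}(X_a-\alpha_{i'}),\qquad M_j=\prod_{j'\ne j}(X_b-\beta_{j'}).$$
A *test of type $(i,j)$* is a product $L_iM_jq$, where $q$ is an outer monomial of degree at most $k$. The *rank* of a set of tests is the rank of the matrix of their values under the $2k$ functionals.

**Proposition 6.** *There is a partial matching $\mathcal P\subseteq\{1,\dots,k\}^2$ such that, with $m=k-|\mathcal P|$:*

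1. *$\varphi_i$ and $\psi_j$ agree in degrees at most $k$ whenever $(i,j)\in\mathcal P$;*
2. *the tests whose type is not in $\mathcal P$ are killed by all matched functionals and have rank at least $4m/3$;*
3. *all the tests together have rank at least $k+m/3$.*

*Proof.* Consider the linear system in $2k$ unknowns $c_i,c'_j$ which says that
$$\sum_ic_i\varphi_i-\sum_jc'_j\psi_j\tag{4}$$
kills every test. An equation of type $(i,j)$ involves only $c_i$ and $c'_j$, so we can use the usual rank count for two-term systems [Zas91]. Join two unknowns when some equation has a nonzero coefficient on both. The system splits over the connected components of this bipartite graph. On each component, a solution is determined by any one of its coordinates. Call a component *free* if it supports a nonzero solution. The nullity of the system is the number of free components.

The constant $1$ is a linear combination of the $L_i$, and also of the $M_j$. So for any solution, (4) vanishes in degrees at most $k$. Evaluating at $1$ shows that a single vertex is never free. It also shows that a free component with two vertices $c_i,c'_j$ has $c_i=c'_j$, so that $\varphi_i$ and $\psi_j$ agree in degrees at most $k$. Let $\mathcal P$ consist of these two-vertex components. This gives (1).

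Let $(i,j)\in\mathcal P$. The solution supported on $c_i,c'_j$ satisfies the equations of types $(i,j')$ and $(i',j)$ for $j'\ne j$ and $i'\ne i$. Hence $c_i$ and $c'_j$ have coefficient zero in all equations of types other than $(i,j)$.

The equations with type outside $\mathcal P$ thus form the whole system on the $2m$ unmatched unknowns. Each free component there has at least three vertices, so this system has rank at least $2m-2m/3$. This proves (2). Each matched pair contributes one more to the rank, which proves (3). □

## 4 The Degree Question and Its Answer

**Question 1.** *For which degrees $p$ does the VHS problem recover $\Lambda$ from $d+1$ coordinates per data point?*

We use only the following patterns, where $b$ runs over $d+2,\dots,n$:
$$\mathcal O_{d+1}=\{\Omega_0\}\cup\{T\cup\{b\}\}_b\cup\{T'\cup\{b\}\}_b,\qquad\mathcal O_{d+2}=\{\Omega_0\cup\{b\}\}_b.$$
Observing further patterns can only remove competitors.

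**Theorem 1.** *Let $\Lambda$ be a cone as in Section 3, of dimension $d$ and degree $k$, in generic coordinates. Let $\delta$ be the smallest degree of an irreducible component. The VHS problem of degree $p$ recovers $\Lambda$*

- *(a) from $\mathcal O_{d+2}$, if $p\ge4kd$;*
- *(b) from $\mathcal O_{d+1}$, if $p\ge12k^2d/\delta$;*
- *(c) from $\mathcal O_{d+1}$, if $\Lambda$ is a generic union of $k$ subspaces and $p\ge13kd$.*

By (1), part (c) is optimal up to a constant factor. So is part (b) for irreducible varieties, where it reads $p\ge12kd$. Indeed, for $d\ge2$ and $k\ge3$, the cone over a rational normal scroll of degree $k$ has $h(p)=H(p)+(k-1)H(p-1)$. Proposition 1 rules out its recovery from $d+1$ coordinates for all $p\le(k-2)d+1$.

In the proofs, $\mathcal U$ fits $\Lambda$ on the relevant patterns, and
$$\dim\mathcal U\le\dim\mathcal V\le kH(p).\tag{5}$$
We begin with (a), where the shared coordinates $\Omega_0$ already tell us which observations belong to the same point.

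*Proof of Theorem 1(a).* Use the anchor $T$. Call $\mathbf x$ *ambiguous* if it has two lifts $F\not\equiv G$ in $\mathcal U$, on the same or different patterns of $\mathcal O_{d+2}$. This is a constructible condition. If a generic $\mathbf x$ is not ambiguous, the common low moments of its lifts satisfy (2) for every outer variable. Then all these lifts satisfy $F\equiv\eta(\mathbf x)$.

Let $\Lambda''$ be the union of the components whose generic point is ambiguous, let $m$ be its degree, and let $\Lambda'$ be the union of the other components. By Proposition 4, it is enough to show that $m=0$. Suppose $m\ge1$.

Let $\mathcal U'$ be spanned by the lifts in $\mathcal U$ of generic points of $\Lambda'$. Proposition 3 gives $\dim\mathcal U'\ge h_{\Lambda'}(p)$. Let $f$ be the equation of the hypersurface $\pi_{\Omega_0}(\Lambda')$, with $f=1$ if $\Lambda'$ is empty. It has degree $k-m$. Since it involves only observed variables, $\mathcal U'$ kills all its multiples.

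Take for $\mathcal T$ the products of $f$ with outer monomials of degree at most $k+m-1$. Over a generic $u$ lie $m$ points of $\Lambda''$. They have distinct coordinates $x_{d+1}$, and $f$ vanishes at none of them. For each one, choose two lifts $F\not\equiv G$. Their moment functionals both take the value $1$ at $1$, so they are independent in degrees at most $k$. A polynomial of degree $m-1$ in $X_{d+1}$ isolates any one of the $m$ points. Hence the matrix in Proposition 5 has rank $2m$.

By that proposition, (3), and Chardin's bound,
$$\dim\mathcal U\ge h_{\Lambda'}(p)+2mH(p-2k)>h_{\Lambda'}(p)+mH(p)\ge h_{\Lambda'}(p)+h_{\Lambda''}(p)\ge\dim\mathcal V.$$
This contradicts (5). □

With $d+1$ coordinates, the data no longer says how the observations on two patterns correspond. We will force *some* correspondence by a rank argument, and use the second anchor to see that it is the right one.

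Let $A$ be an anchor and $b>d+1$, and let $(\Omega,\Omega')$ be the pair $\Omega_0$, $A\cup\{b\}$ in either order. Call a lift $F\in\mathcal U$ of $\mathbf x$ on $\Omega$ *stray* if no lift $G\in\mathcal U$ on $\Omega'$ of a point in the same $A$-fiber satisfies $F\equiv G$. For each of these finitely many choices, the points with a stray lift form a constructible set.

**Proposition 7.** *Suppose that, for all these choices, generic points have no stray lifts. Then for either anchor $A$, every lift $F\in\mathcal U$ of a generic $\mathbf x$ on $\Omega_0$ or $A\cup\{b\}$ satisfies $F\equiv\eta(\mathbf x)$.*

*Proof.* Let $F$ be a lift of $\mathbf x$ on $\Omega_0$. Choose a linear form $\ell$ in the variables of $\Omega_0$ with $\ell(\mathbf x)=1$, and put $z_b=F(\ell^{p-1}X_b)$. Two choices of $\ell$ differ by a form whose multiples $F$ kills. So $z_b$ does not depend on $\ell$, and it equals $\varphi(X_b)$ for the moment functional of either anchor.

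Since $F$ is not stray for $T$, the number $z_b$ is the $b$th coordinate of a point of $\Gamma(\mathbf x)$. Since $F$ is not stray for $T'$, it is also the $b$th coordinate of a point of $\Gamma'(\mathbf x)$. By (G2), these two points coincide and $\Gamma(\mathbf x)\cap\Gamma'(\mathbf x)=\{\mathbf x\}$.

Thus, for either anchor and every $b$, we have $F\equiv G$ for a lift $G$ of $\mathbf x$ itself on $A\cup\{b\}$. The low moments of $F$ then satisfy (2) for every outer variable, so $F\equiv\eta(\mathbf x)$.

Now let $G$ be any lift of $\mathbf x$ on $A\cup\{b\}$. It is not stray, so by the above $G\equiv\eta(\mathbf x')$ for some $\mathbf x'$ in the same fiber. Then $x'_b=x_b$, and (G2) gives $\mathbf x'=\mathbf x$. □

By Propositions 4 and 7, applied with each anchor, parts (b) and (c) follow once we exclude stray lifts.

*Proof of Theorem 1(b).* Suppose that, for some $A$, $b$ and $\Omega$, the points with a stray lift form a set of dimension $d$. This set contains a dense open subset of a component, so it contains at least $\delta$ points of a generic $A$-fiber.

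For the $k$ points of such a fiber, choose lifts in $\mathcal U$ on both $\Omega_0$ and $A\cup\{b\}$, taking stray ones on $\Omega$ where possible. By (G2), Proposition 6 applies. Stray lifts are unmatched, so $m\ge\delta$. The outer monomials of degree at most $3k$ span all the tests, and so give a matrix of rank at least $k+\delta/3$.

Proposition 5 with $\mathcal U'=0$ now yields
$$\frac{\dim\mathcal U}{H(p)}>\Big(k+\frac\delta3\Big)\Big(1-\frac{3kd}p\Big)\ge\Big(k+\frac\delta3\Big)\Big(1-\frac\delta{4k}\Big)=k+\frac\delta{12}\Big(1-\frac\delta k\Big)\ge k.\tag{6}$$
This contradicts (5). □

For a union of subspaces, $\delta=1$, and (6) pays the factor $1-3kd/p$ on all $k$ components. To prove (c), we pay it only on the unmatched ones. The matched ones are counted with the following result of Derksen [Der07, Corollaries 4.7 and 4.8].

> Let $Z\subseteq\mathbb C^{d+2}$ be a union of $\mu$ subspaces of codimension two, any $j$ of which meet in codimension $\min\{2j,d+2\}$. For $p\ge\mu$,
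> $$h_Z(p)=\sum_{j\ge1,\ 2j\le d+1}(-1)^{j-1}\binom\mu j\binom{p+d+1-2j}{d+1-2j}.$$

The first term is $\mu H(p)$. If $\mu\le k$, each later term is at most $kd^2/(2p^2)$ times its predecessor in absolute value. For $p\ge13kd$ the terms decrease, and so
$$h_Z(p)\ge\Big(\mu-\frac{k^2d^2}{2p^2}\Big)H(p)\ge\Big(\mu-\frac1{338}\Big)H(p).\tag{7}$$

*Proof of Theorem 1(c).* Suppose again that the points with a stray lift form a set of dimension $d$, and write $\Omega_0=A\cup\{a\}$. On the $i$th subspace, $X_a$ and $X_b$ equal linear forms $\alpha_i$ and $\beta_i$ in the anchor variables. These $2k$ forms are generic.

For generic $u$, choose lifts $F_{i,u}$ on $\Omega_0$ and $G_{j,u}$ on $A\cup\{b\}$ of the points over $u$, at least one of them stray. Proposition 6 gives a matching with $m\ge1$. Pass to a dense set $D$ on which this matching $\mathcal P$ is constant. Let $\mathcal U'$ be the span of the $F_{i,u}$ with $u\in D$ and $i$ matched.

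Since $\alpha_i$ and $\beta_j$ are linear, each test $L_iM_jq$ is the specialization at $u$ of a fixed form of degree at most $3k$. Take for $\mathcal T$ the forms whose type is not in $\mathcal P$. Propositions 5 and 6(2) give
$$\dim\mathcal U\ge\dim\mathcal U'+\frac{4m}3H(p-3k).\tag{8}$$

To bound $\dim\mathcal U'$, consider
$$Z=\bigcup_{(i,j)\in\mathcal P}\{X_a=\alpha_i,\ X_b=\beta_j\}\subseteq\mathbb C^{A\cup\{a,b\}}.$$
This need not be a projection of part of $\Lambda$, since $\mathcal P$ may pair different subspaces. Derksen's formula applies nonetheless. No index is used twice on either side of $\mathcal P$, so by genericity the equations of any $j$ members have rank $2+\min\{2j-2,d\}$.

Let $(i,j)\in\mathcal P$. By Proposition 6(1), the moment functional of $F_{i,u}$ is evaluation at $(\alpha_i(u),\beta_j(u))$ on polynomials of degree at most $k$ in $X_a,X_b$. The corresponding points are dense in $Z$, so Proposition 3 gives $\dim\mathcal U'\ge h_Z(p)$. Combining this with (3), (7) and (8),
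$$\frac{\dim\mathcal U}{H(p)}>k-m-\frac1{338}+\frac{4m}3\cdot\frac{10}{13}=k+\frac m{39}-\frac1{338}>k.$$
This contradicts (5). □

For irreducible varieties, the rank does not have to be minimized exactly.

**Corollary 1.** *Let $\Lambda$ be irreducible and $p\ge48kd$. Suppose $\mathcal U$ fits $\Lambda$ on $\mathcal O_{d+1}$ and $\dim\mathcal U\le\frac54\dim\mathcal V$. If $F\in\mathcal U$ is a lift of a generic $\mathbf x$ on $\Omega\in\mathcal O_{d+1}$, then for $i\in\Omega$ and every $b$,*
$$F(X_i^{p-1}X_b)=x_i^{p-1}x_b.$$

*Proof.* Here $\delta=k$. If stray lifts occurred generically, the first inequality of (6) would give $\dim\mathcal U>\frac43\cdot\frac{15}{16}kH(p)\ge\frac54\dim\mathcal V$. The proof of Proposition 7 does not use (5), so it applies and shows that the first moments of $F$ are correct. □

Theorem 1 also holds for finite datasets, with a number of points that is linear in $n$.

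**Corollary 2.** *In each case of Theorem 1, there is a number $N_0$, depending only on $k$, $d$ and $p$, with the following property. If $N_0$ generic points of each component are observed on each of the listed patterns, then the true lifted matrix is the unique matrix of minimum rank whose columns are lifts of the observations.*

A proof is given in the Appendix. The dataset has at most $2kN_0n$ points.

## 5 Conclusions and Future Work

The additional linear relations of the VHS method change what lifted rank minimization can identify. With them, $d+1$ coordinates per data point give global recovery, at a degree that does not depend on the ambient dimension. Without them, the number of coordinates must grow with the number of subspaces. Our results concern the optimization problem itself. The lifted space is very large at these degrees, and we make no claim about efficient algorithms.

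Three gaps remain. First, for $k$ generic independent subspaces and $r=d+1$, we do not know whether the necessary condition $p>(k-1)d$ is already sufficient. Second, for $r=d+2$, the necessary degree has order $\sqrt k\,d$, while our sufficient degree has order $kd$. Third, for arbitrary varieties with components of small degree, our bound at $r=d+1$ is quadratic in $k$. Making it linear by our method would require a substitute for (7).

## Appendix: Proofs

*Proof that (G1) and (G2) hold generically.* A generic subspace of codimension $d$ meets the cone $\Lambda$ only at the origin, which gives (G1). Given the coordinates in one anchor, a generic linear form separates the $k$ points of a chosen unramified fiber. It then separates those of a generic fiber. This gives the first two parts of (G2).

Now fix $X_1,\dots,X_{d+1}$. On each component, choose a point $\mathbf x$ whose two fibers are unramified. A generic linear form $X_b$ is injective on each of the finite sets $\Gamma(\mathbf x)\cup\Gamma'(\mathbf x)$. We may also choose $\mathbf x$ so that the two fibers meet only in $\mathbf x$. Injectivity then persists near $\mathbf x$, and hence on a dense open subset of the component. All these conditions are constructible in the coordinate system, so they hold for a generic one. □

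*Proof of Proposition 3(2).* Let $\ell$ be a linear form in the outer variables. The image of $Z$ under $(\pi_A,\ell)$ is a hypersurface in $\mathbb C^{d+1}$ of degree at most $k$. It does not contain $(0,\dots,0,1)$, so its equation can be taken monic in the last variable. Hence $\ell^k$ agrees on $Z$ with a form of degree $k$ whose outer degree is less than $k$.

The powers $\ell^k$ span all outer forms of degree $k$. We can therefore lower the outer degree of any monomial until it is less than $k$. □

*Proof of Corollary 2.* An irreducible cone of dimension $d$ and degree $e$ spans a subspace of dimension at most $e+d-1\le ed$. So $\dim\langle\Lambda\rangle\le kd$, and there is a set $C_0\supseteq\Omega_0$ of at most $kd+d+1$ coordinates whose projection is injective on $\langle\Lambda\rangle$.

Put $\nu=kd+d+2+p$ and $N_0=\nu^{2p}$, and consider the sets $C\supseteq C_0$ with $d+2\le|C|\le\nu$. Each projection $\Lambda_C=\pi_C(\Lambda)$ is a linear copy of $\Lambda$. Our genericity conditions involve only the coordinates $\Omega_0\cup\{b\}$, one $b$ at a time. Hence Theorem 1 applies to $\Lambda_C$ with the listed patterns contained in $C$.

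Fix such a set $C$, a listed pattern $\Omega\subseteq C$, and a component of $\Lambda_C$. The subspaces of $S^p\mathbb C^C$ that fail to fit this component on $\Omega$ form a constructible family of dimension less than $N_0$. For each of them, the points of the component that have a lift form a set of dimension at most $d-1$. The $N_0$-tuples of points that have lifts in a common member of this family therefore form a set of dimension less than
$$N_0+N_0(d-1)=N_0d.$$
A generic sample avoids all of these finitely many sets.

Let $Y$ be a matrix of lifts with rank at most $\dim\mathcal V$. Restrict its columns to forms in the variables of $C$, and let $\mathcal U_C$ be their span. By the previous paragraph, $\mathcal U_C$ fits $\Lambda_C$ on every listed pattern in $C$. Also $\dim\mathcal U_C\le\dim\mathcal V=h_{\Lambda_C}(p)$.

By Theorem 1, $\mathcal U_C=\langle\eta(\Lambda_C)\rangle$. Since the sampled points are generic, each column whose pattern lies in $C$ is then correct on all monomials in the variables of $C$. Any listed pattern and any monomial of degree $p$ lie together in some such $C$. Hence $Y$ is the true lifted matrix. □
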